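# Every Lagrangian Duality Gap Lifts to a Barrier for Scenario Decomposition in Stochastic 0-1 Programming

Claude

*Autonomous unpublished manuscript*

Research Report, January 2027

**Abstract**

Scenario decomposition bounds the value of a stochastic integer program by the Lagrangian dual of its nonanticipativity constraints. We ask whether another use of the same additive structure can give a better guarantee. Take any multistage program with binary nonanticipative variables, finite recourse values and a duality gap. From copies of its subproblems and one extra recourse choice, we build *lifts* with $O(N)$ nonanticipative variables per scenario, all having the original Lagrangian bound.

Suppose that a randomized method solves arbitrary subproblems on adaptively chosen, overlapping groups of $g\le N$ scenarios. To improve that bound by any amount on all lifts whose optimal value is close to the original one, it must receive $\Omega(2^{cN/g}/g)$ bits, where $c>0$ is independent of $N$ and $g$. For disjoint groups of size at most $cN$, even a certificate needs $2^{cN}$ bits. These hard lifts have exponentially many recourse options. For lifts with subproblems of constant size, such an improvement is NP-hard.

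Consequently, on every class of such programs closed under lifts, the Lagrangian bound has the best worst-case guarantee among methods with polynomial communication and groups of size $o(n/\log n)$, where $n$ counts the nonanticipative variables of a scenario. For two stages, this group size is optimal up to the logarithm.

## 1 Introduction

### 1.1 Motivation

Consider a stochastic program with $T\ge2$ stages whose scenario tree has leaves $i\in[m]:=\{1,\dots,m\}$, with probabilities $\pi^i>0$. Let $\mathcal V$ be the set of variables attached to the nodes of stages $1,\dots,T-1$. We call these variables *nonanticipative* and assume that they are binary. Let $\mathcal V^i\subseteq\mathcal V$ contain those attached to ancestors of leaf $i$, and put $n:=\max_i|\mathcal V^i|$.

The last-stage variables may be of any type. Optimizing over them gives a value function $\varphi^i$ on $\{0,1\}^{\mathcal V^i}$, which we assume to be finite and scaled to take values in $[0,1]$. Writing $z^i$ for the restriction of $z$ to $\mathcal V^i$, the program is

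$$
f^{\rm opt}:=\max_{z\in\{0,1\}^{\mathcal V}}\ \sum_{i=1}^m\pi^i\varphi^i(z^i). \tag{1}
$$

Giving each scenario its own copy of the variables and pricing the disagreement between copies yields the upper bound

$$
f^{\inf}:=\min\Big\{\sum_{i=1}^m\pi^if^i(x^i)\ \Big|\ \sum_{i:\,e\in\mathcal V^i}\pi^ix^i_e=0\ \ \forall e\in\mathcal V\Big\},
\qquad
f^i(x^i):=\max_{z\in\{0,1\}^{\mathcal V^i}}\big\{\varphi^i(z)-\langle x^i,z\rangle\big\}. \tag{2}
$$

De Oliveira and Eckstein [10] give a bundle method for (2). In their setting, (1) is beyond the reach of a direct solver, individual scenarios are manageable, and the aim is to bound the quality of heuristic solutions. The dual (2) is a means to that end, and it can leave a gap.

This raises a more basic question. *If one can afford only subproblems involving a limited number of scenarios, is $f^{\inf}$ the right bound to compute?* Methods that use only the functions $f^i$ cannot see beyond it. However, a scenario solver can also handle branching constraints, nonlinear prices, or several scenarios at once. We show that, in a precise worst-case sense, none of these abilities helps.

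### 1.2 Decomposition methods and related literature

We use a deliberately permissive model. A *$(g,b)$-method*, for integers $g,b\ge1$, is a coordinator that knows the tree, its probabilities and the sets $\mathcal V^i$. It asks at most $b$ yes-or-no questions and returns a number. Each question is an arbitrary function of the data of at most $g$ scenarios. Questions may be chosen adaptively and at random, and their groups may overlap. Computation and the length of the questions are free. A subproblem reply of $\ell$ bits, such as a value, a solution or a cut, counts as $\ell$ questions. The returned number is *valid* if it is at least $f^{\rm opt}$.

Provided that replies have finite length, the model covers:

- methods for computing (2) [4, 10];
- branch and bound based on (2) [5], no-good cuts [1] and Lagrangian cuts [7];
- bounds from group subproblems [23];
- duals with nonlinear prices [2, 9, 25].

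Several of these methods close the gap given enough work. Dentcheva and Römisch [11] compare the gaps of different Lagrangian relaxations. Dey, Molinaro and Xu [12] bound branch-and-price trees for random two-stage packing programs. To our knowledge, no earlier result converts an arbitrary gap of (2) into a lower bound for all these methods.

The closest ideas come from complexity theory. Gap instances are converted into hardness results for constraint satisfaction by Raghavendra [21], under the unique games conjecture, and by Ghosh and Tulsiani [16], for the Sherali–Adams hierarchy. Analogues hold for sketching and streaming [8, 14]. Our encoding by nearly uncorrelated partitions follows the ideas of Feige [15] and of Dobzinski and Vondrák [13]. Nisan [20] used set intersection with a gap to bound communication when each message depends on one party.

Messages depending on overlapping groups are known as *bounded collusion protocols* [19]. From that literature [6] we borrow the observation that a small random set of parties is unlikely to lie inside any group used by a short protocol. We combine it with Sherstov's bound for multiparty disjointness [24]. That bound does not apply directly, because its instances may fail to intersect on account of a single party. Such a failure changes (1) by only the probability of one scenario.

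### 1.3 Contributions

Section 2.1 defines the *lifts* of a program $I$. They have the same number of stages and exactly the same Lagrangian bound as $I$. Fix any $I$ with a duality gap, and a tolerance $\varepsilon$ smaller than that gap. We consider the task of returning valid bounds on lifts of $I$ that are strictly below $f^{\inf}(I)$ whenever the lift has optimal value at most $f^{\rm opt}(I)+\varepsilon$. The constant $c>0$ below depends only on $I$ and $\varepsilon$.

- On lifts with $N$ copies of each variable and $O(N)$ scenarios, a $(g,b)$-method with $g\le N$ needs $b\ge(c/g)2^{cN/g}$ for this task (Theorem 3.6). The main step is a communication bound for overlapping groups that tolerates a constant-factor gap (Theorem 3.5).

- On a class of programs closed under lifts, the Lagrangian bound therefore determines the best worst-case guarantee available with polynomial communication and $g=o(n/\log n)$ (Corollary 3.7). For two stages, groups of size $O(n/\varepsilon^2)$ estimate $f^{\rm opt}$ itself, so the restriction on $g$ is nearly necessary.

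- With disjoint groups of size at most $cN$, certificates for the task need $2^{cN}$ bits, even if both the groups and the certificate are chosen with full knowledge of the program (Theorem 3.8).

- For rational $I$, the task is NP-hard on lifts whose subproblems have constant size (Theorem 3.9).

These are worst-case statements over lifts. They do not say that stronger bounds are hard to obtain for $I$ itself.

## 2 Preliminary results

By linear programming duality,

$$
f^{\inf}=\max_{\lambda,\,y}\Big\{\sum_i\pi^i\,\mathbb E_{z\sim\lambda^i}\varphi^i(z)\ \Big|\ \Pr_{z\sim\lambda^i}(z_e=1)=y_e\ \ \forall i,\ e\in\mathcal V^i\Big\}, \tag{3}
$$

where $\lambda^i$ is a probability distribution on $\{0,1\}^{\mathcal V^i}$. The feasible region is a rational polytope, so (3) has a rational optimal solution.

**Remark 1.** A feasible program in which some $\varphi^i(z)$ equal $-\infty$ can be brought into our setting by a large finite penalty and rescaling. A large enough penalty leaves $f^{\rm opt}$ unchanged. It also leaves the dual objective unchanged at a fixed optimal multiplier, and cannot decrease it elsewhere, so it preserves $f^{\inf}$. Our results then concern lifts of the penalized program.

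We first record two standard upper bounds in our model.

**Proposition 2.1.** *Let $\varepsilon\in(0,1)$.*

*(a) A deterministic $(1,b)$-method with $b=O\big(mn^2\varepsilon^{-2}(n+\log(2/\varepsilon))\big)$ returns a valid bound that is at most $f^{\inf}+\varepsilon$.*

*(b) If $T=2$, a method with $g=O(n/\varepsilon^2)$ and $b=O(\log(2/\varepsilon))$ returns a number in $[f^{\rm opt},f^{\rm opt}+\varepsilon]$ with probability at least $2/3$.*

*Proof.* (a) Replace the marginal constraints in (3) by the penalty $\sum_i\pi^i\sum_e|\Pr_{\lambda^i}(z_e=1)-y_e|$, with $y\in[0,1]^{\mathcal V}$. The value does not change: a marginal error of size $d$ can be corrected by flipping that bit with total probability $d$, which loses at most $d$. By the minimax theorem, there is an $x$ with all $|x^i_e|\le1$ such that

$$
f^{\inf}=\sum_i\pi^if^i(x^i)+\sum_e\Big(\sum_{i:\,e\in\mathcal V^i}\pi^ix^i_e\Big)_+ .
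$$

For each $e$, subtract from the $x^i_e$ their $\pi$-weighted mean. This makes $x$ feasible for (2) and increases the first sum by at most the second. The result is therefore an optimal multiplier, and its norm is at most $\sqrt n$ in the $\pi$-weighted Euclidean norm.

Subgradients also have norm at most $\sqrt n$. The projected subgradient method thus reaches accuracy $\varepsilon/2$ within $\lceil4n^2/\varepsilon^2\rceil$ iterations. At each iteration, every scenario reports a maximizer $z$ in (2) and the value $\varphi^i(z)$, rounded up to a multiple of $\varepsilon/2$. Return the smallest resulting bound.

(b) As in [18], draw $O(n/\varepsilon^2)$ scenarios independently. By Hoeffding's inequality and a union bound, with probability at least $2/3$ the sample objective is within $\varepsilon/3$ of the true one at all $2^n$ points. Ask for the sample optimum rounded up to a multiple of $\varepsilon/3$, and add $\varepsilon/3$. □

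### 2.1 Lifts of a stochastic program

A *lift* of $I$ is built as follows. Choose integers $N,k\ge1$ and probability distributions $\omega_1,\dots,\omega_k$ on $[N]$. Replace each variable $e$ by $N$ copies $Z_{e,a}$, $a\in[N]$, attached to the same node. Replace each leaf $i$ by $k$ sibling leaves $(i,j)$ of probability $\pi^i/k$.

An *option* for $(i,j)$ is a probability distribution $\rho$ on $[N]^{\mathcal V^i}$ whose one-dimensional marginals all equal $\omega_j$. Its value is

$$
\varphi^i(Z;\rho):=\mathbb E_{a\sim\rho}\ \varphi^i\big((Z_{e,a_e})_{e\in\mathcal V^i}\big).
$$

Each leaf $(i,j)$ has a finite nonempty *menu* of options. Its value function is the maximum of their values.

Thus an option is a weighted sum of copies of the original subproblem, each connected to some copies of the variables. The only new decision is the last-stage choice of an option.

**Lemma 2.2.** *Every lift $I'$ of $I$ satisfies $f^{\inf}(I')=f^{\inf}(I)$ and $f^{\rm opt}(I)\le f^{\rm opt}(I')\le f^{\inf}(I)$.*

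*Proof.* If $x$ is feasible for (2), then $x^{ij}_{e,a}:=\omega_j(a)x^i_e$ is feasible for the dual of $I'$. For any option $\rho$ of $(i,j)$, the condition on its marginals gives

$$
\varphi^i(Z;\rho)-\langle x^{ij},Z\rangle=\mathbb E_{a\sim\rho}\Big[\varphi^i\big((Z_{e,a_e})_e\big)-\sum_ex^i_eZ_{e,a_e}\Big]\le f^i(x^i).
$$

Hence $f^{\inf}(I')\le f^{\inf}(I)$. Conversely, if all copies of each variable $e$ equal $z_e$, every option has value $\varphi^i(z^i)$. Solutions of (1) and of (3) therefore carry over to $I'$ with the same value. Weak duality completes the proof. □

## 3 Lower bounds for scenario decomposition

Throughout this section, fix a program $I$ with a duality gap and a number $\varepsilon$ with $0<\varepsilon<f^{\inf}(I)-f^{\rm opt}(I)$. Call a lift *low* if its optimal value is at most $f^{\rm opt}(I)+\varepsilon$, and *high* if its optimal value equals $f^{\inf}(I)$. On a high lift, no number below $f^{\inf}(I)$ is valid.

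### 3.1 Encoding sets in lifts

We begin with exponentially many ways of realizing an optimal solution of (3) by an integer point. Any one integer point benefits appreciably from only a bounded number of them. Let $\rho^{i0}$ be the uniform distribution on $[N]^{\mathcal V^i}$.

**Lemma 3.1.** *There are constants $L\ge1$, $\theta>0$ and $N_0$, depending only on $I$ and $\varepsilon$, with the following property. Let $N$ be a positive multiple of $N_0$, and put $U:=\lfloor\exp(\theta N)\rfloor$. For $u\in[U]$ there are points $Z^u\in\{0,1\}^{\mathcal V\times[N]}$ and options $\rho^{iu}$ with uniform marginals such that:*

*(a) $\sum_i\pi^i\varphi^i(Z^u;\rho^{iu})=f^{\inf}(I)$ for every $u$;*

*(b) $\sum_i\pi^i\varphi^i(Z;\rho^{i0})\le f^{\rm opt}(I)$ for every binary $Z$;*

*(c) for every binary $Z$, there is a set $\Lambda(Z)\subseteq[U]$ of size at most $L$ such that*

$$
\varphi^i(Z;\rho^{iu})\le\varphi^i(Z;\rho^{i0})+\varepsilon/2\qquad\text{for all }i\text{ and all }u\in[U]\setminus\Lambda(Z).
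$$

*Proof.* Let $(\lambda,y)$ be a rational optimal solution of (3). Put

$$
\eta:=\frac{\varepsilon}{4n},\qquad \theta:=\frac{\eta^4}{8},\qquad L:=\frac{|\mathcal V|}{2\eta^2}.
$$

Choose $N_0$ so that $N_0y$ is integral and $|\mathcal V|\exp(-\eta^4N_0/4)<1$.

Draw the vectors $Z^u_e\in\{0,1\}^N$ independently and uniformly among those with exactly $y_eN$ ones. Let $w^u_e:=Z^u_e-y_e\mathbf 1$, so that $\|w^u_e\|^2\le N/4$. For $u\ne u'$, Hoeffding's inequality for sampling without replacement [17] shows that

$$
|\langle w^u_e,w^{u'}_e\rangle|\le\eta^2N/2 \tag{4}
$$

fails with probability at most $2\exp(-\eta^4N/2)$. Since $|\mathcal V|U^2\exp(-\eta^4N/2)<1$, we may fix the vectors so that (4) always holds.

To sample $\rho^{iu}$, first draw $z\sim\lambda^i$. Then, independently for each $e$, draw $a_e$ uniformly from $\{a:Z^u_{e,a}=z_e\}$. Because $z_e=1$ with probability $y_e$, each $a_e$ is uniform on $[N]$. Also $(Z^u_{e,a_e})_e=z$, which proves (a).

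Now fix $Z$, and let $q_e$ be the mean of the entries of $Z_e$. Let $\tilde\varphi^i$ be the multilinear extension of $\varphi^i$. Then $\varphi^i(Z;\rho^{i0})=\tilde\varphi^i(q)$. The sum $\sum_i\pi^i\tilde\varphi^i(q)$ is the expected objective of (1) when the variables are independent with means $q_e$. This proves (b).

Put $c^u_e:=\langle Z_e,w^u_e\rangle/N$. Suppose that, for a given $e$, there are $\ell\ge1$ indices $u$ with $|c^u_e|>\eta$. Summing the corresponding $w^u_e$ with suitable signs, and using Cauchy–Schwarz and (4), gives

$$
\ell\eta<\big(\ell/4+\ell^2\eta^2/2\big)^{1/2}.
$$

Hence $\ell<1/(2\eta^2)$. The set $\Lambda(Z):=\{u:\max_e|c^u_e|>\eta\}$ therefore has at most $L$ elements.

Under $\rho^{iu}$ and conditionally on $z$, the bits $Z_{e,a_e}$ are independent. The mean $q_{e,z_e}$ of bit $e$ is the average of $Z_e$ over $\{a:Z^u_{e,a}=z_e\}$. Directly from the definitions,

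$$
y_e(q_{e,1}-q_e)=c^u_e,\qquad (1-y_e)(q_{e,0}-q_e)=-c^u_e,
$$

where a product with zero weight is read as zero. Since $\tilde\varphi^i$ is $1$-Lipschitz in each coordinate, every $u\notin\Lambda(Z)$ satisfies

$$
\varphi^i(Z;\rho^{iu})-\tilde\varphi^i(q)\le\sum_{e\in\mathcal V^i}\mathbb E|q_{e,z_e}-q_e|=\sum_{e\in\mathcal V^i}2|c^u_e|\le\varepsilon/2 .
$$

This proves (c). □

Given sets $A^{ij}\subseteq[U]$ for $i\in[m]$ and $j\in[k]$, let $I(A)$ be the lift with all $\omega_j$ uniform in which leaf $(i,j)$ has the menu

$$
\{\rho^{i0}\}\cup\{\rho^{iu}:u\in A^{ij}\}.
$$

The data of that leaf depend only on $A^{ij}$. Put $\gamma:=\varepsilon/(2L)\le1/2$.

**Lemma 3.2.** *If some $u$ belongs to every $A^{ij}$, then $I(A)$ is high. If, for every $i$, each $u$ belongs to at most $\gamma k$ of the sets $A^{i1},\dots,A^{ik}$, then $I(A)$ is low.*

*Proof.* In the first case, $Z^u$ has value at least $f^{\inf}(I)$ by Lemma 3.1(a), and Lemma 2.2 gives equality.

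In the second case, fix $Z$. For each $i$, at most $L\gamma k=\varepsilon k/2$ of the sets $A^{ij}$ meet $\Lambda(Z)$. The corresponding leaves have value at most $1$. The others have value at most $\varphi^i(Z;\rho^{i0})+\varepsilon/2$. Averaging and applying Lemma 3.1(b) gives a total of at most $f^{\rm opt}(I)+\varepsilon$. □

### 3.2 Set intersection with overlapping groups

Suppose that players $1,\dots,k$ hold subsets of $[U]$. A *$(g,b)$-protocol* asks at most $b$ adaptive, randomized yes-or-no questions, each about the sets of at most $g$ players, and then accepts or rejects.

The *pattern* of an element is the set of players holding it. The *profile* $\nu$ of an input records the number $\nu(S)$ of elements with each pattern $S\subseteq[k]$. A *random input with profile $\nu$* is obtained by permuting the universe uniformly at random. This notion does not depend on which input with that profile is permuted.

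We also use the *number-on-the-forehead* (NOF) model. There are $r$ parties, each of which sees every set except its own. They share random coins and write bits on a common board. The board and the coins determine the output.

**Theorem 3.3** (Sherstov [24]). *Let $r\ge2$ parties hold subsets of $[M]$ that are promised to have either zero or one element common to all of them. An NOF protocol deciding which case holds, with error at most $1/3$, uses $\Omega\big(\sqrt M/(r2^r)\big)$ bits.*

We need a version with two fixed profiles. For $J\subseteq[r]$, put $\Delta(J):=(-1)^{r-|J|}$, and note that $\sum_J\Delta(J)=0$.

**Lemma 3.4.** *Let $r\ge2$, $b\ge1$ and $\delta\in(0,1)$. There are $M=O\big((2^rb/\delta)^6\big)$ and two $r$-party profiles $D$ and $D+\Delta$ on $[M]$, with $D([r])=0$, having the following property. For every NOF protocol using at most $b$ bits, the acceptance probability on a random input with profile $D+\Delta$ exceeds that for $D$ by at most $\delta$.*

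*Proof.* Take $M=\lceil C_0(2^rb/\delta)^6\rceil$ for a large absolute constant $C_0$, and suppose that no such pair exists. We solve the problem of Theorem 3.3.

For each proper subset $J\subset[r]$, a party outside $J$ announces how many elements have a pattern containing $J$. This takes $O(2^r\log M)$ bits. By inclusion–exclusion, these counts determine a vector $D$ such that the input has profile $D$ if there is no common element, and profile $D+\Delta$ if there is one.

If either vector has a negative entry, the answer is known. Otherwise, by supposition, some $b$-bit protocol has acceptance probabilities differing by more than $\delta$ on the two profiles. The parties run it $O(\delta^{-2})$ times, with independent public permutations of the universe, and compare the acceptance frequency with the midpoint of the two probabilities.

The error is at most $1/3$, and the total cost is $O(2^r\log M+b/\delta^2)$. For $C_0$ large, this contradicts Theorem 3.3. □

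The next proof transforms a profile containing only small patterns into one containing a common element. It creates larger patterns level by level, hiding each new pattern among a much larger stock of its subpatterns.

**Theorem 3.5.** *Let $\gamma\in(0,1/2]$ and $k=\lceil8g/\gamma^2\rceil$. Suppose that a $(g,b)$-protocol accepts with probability at least $2/3$ whenever the $k$ sets have a common element. Suppose also that it accepts with probability at most $1/3$ whenever each element belongs to at most $\gamma k$ sets. Then, for an absolute constant $C_1$,*

$$
\log U\le C_1\,k\,\log(1/\gamma)\,\log(bk).
$$

*Proof.* Set

$$
r:=\min\big\{g+1,\ \lceil\log_2(64k^2b)\rceil\big\},\qquad \sigma:=(\gamma/2)^r,\qquad \delta:=\frac{\sigma}{16k^2}.
$$

Then $2\le r\le\gamma k/2$. Take $M$ and $D$ from Lemma 3.4, and put

$$
H:=\max\{3k,2M\},\qquad t_w:=H^{k-w}.
$$

Since $\log(H+1)=O(\log(1/\gamma)\log(bk))$, it suffices to derive a contradiction from $U\ge(H+1)^k$. Let $P(\nu)$ denote the acceptance probability on a random input with profile $\nu$.

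Start with $\nu(S)=t_{|S|}$ for $|S|\le\gamma k$ and $\nu(S)=0$ otherwise. The total is at most $(H+1)^k$; give all remaining elements the empty pattern. For this initial profile, $P(\nu)\le1/3$. Call the patterns of size at most $\gamma k$ *stocked*.

Process the sizes $w>\gamma k$ in increasing order. A *move* at level $w$ selects a set $G$ of $r$ players, identified with $[r]$ in increasing order. Let $\mathcal S$ consist of the unstocked patterns of size $w$ that contain $G$. The move replaces $\nu$ by $\nu'$, where

$$
\nu'\big((S\setminus G)\cup J\big)=\nu\big((S\setminus G)\cup J\big)+t_w\Delta(J)
\qquad(S\in\mathcal S,\ J\subseteq G), \tag{5}
$$

and all other entries are unchanged. The patterns in (5) are distinct for distinct pairs $(S,J)$, and the total remains $U$. Each $S\in\mathcal S$ now has count $t_w$ and is declared stocked. We repeat until every pattern of size $w$ is stocked.

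*Step 1: stocks remain large.* Once a pattern $S'$ is stocked, its count changes only when a strict superset $S$ becomes stocked. This happens once for each $S$, and changes the count by at most $t_{|S|}$. The total absolute change is at most

$$
t_{|S'|}\sum_{j\ge1}(k/H)^j\le t_{|S'|}/2 .
$$

Thus all counts stay nonnegative. Moreover, during level $w$, every pattern of size less than $w$ has count at least $Ht_w/2\ge Mt_w$.

*Step 2: a move is hard to detect.* Let $q(G)$ be the probability that, on a random input with the current profile $\nu$, the protocol questions some group containing $G$. We claim that

$$
P(\nu')\le P(\nu)+q(G)+\delta. \tag{6}
$$

Given an NOF input on $[M]$, construct a $k$-player input as follows. For each $S\in\mathcal S$, make $t_w$ copies of $[M]$. In each copy, an element with NOF pattern $J\subseteq G$ receives the pattern $(S\setminus G)\cup J$.

Next, add fixed elements so that the total profile would be $\nu$ if the NOF input had profile $D$. This is possible by Step 1, since $D(J)\le M$ for all $J$ and $D(G)=0$. The added elements do not depend on the NOF input. Finally, apply a public random permutation of $[U]$.

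The result is a random input with profile $\nu$ when the NOF profile is $D$, and with profile $\nu'$ when it is $D+\Delta$. The sets of players outside $G$ are public. The set of each player in $G$ is determined by the corresponding party's set and the public coins.

The parties now simulate the protocol. If a question omits a player of $G$, the corresponding party sees everything needed to answer it and writes one bit. If a question involves all of $G$, the parties stop and accept.

This NOF protocol uses at most $b$ bits. It accepts with probability at most $P(\nu)+q(G)$ under $D$, and at least $P(\nu')$ under $D+\Delta$. Lemma 3.4 gives (6).

*Step 3: choosing the moves.* Hold the current profile fixed and draw $G$ uniformly among the $r$-subsets of $[k]$. A given group of at most $g$ players contains $G$ with probability at most $(g/k)^r$, and with probability zero if $r=g+1$. If $r\le g$, then $2^r\ge64k^2b$ and

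$$
b(g/k)^r\le b(\gamma^2/8)^r=b\,2^{-r}\sigma^2 .
$$

In either case, $\mathbb E\,q(G)\le\sigma^2/(64k^2)$. By Markov's inequality, $q(G)>\delta$ with probability at most $\sigma/4$.

A given pattern of size $w>\gamma k$ contains $G$ with probability at least $((w-r)/k)^r\ge\sigma$. So the fraction of unstocked level-$w$ patterns containing $G$ has mean at least $\sigma$. This fraction lies in $[0,1]$, and hence is at least $\sigma/2$ with probability at least $\sigma/2$.

We can therefore choose $G$ so that $q(G)\le\delta$ and the move stocks at least a fraction $\sigma/2$ of the remaining patterns at level $w$.

*Step 4: summing the changes.* A level has at most $2^k$ patterns, so it is completed within $2k/\sigma$ moves. There are at most $2k^2/\sigma$ moves altogether. By (6), the final profile has acceptance probability at most

$$
\frac13+\frac{2k^2}{\sigma}\cdot2\delta=\frac7{12}.
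$$

That profile contains the pattern $[k]$, so its acceptance probability is at least $2/3$. This is a contradiction. □

### 3.3 Optimality of the Lagrangian bound

**Theorem 3.6.** *There are constants $c,C>0$ and $N_0$, depending only on $I$ and $\varepsilon$, such that the following holds for every positive multiple $N$ of $N_0$ and every $g\le N$. Consider the lifts of $I$ with $N$ copies of each variable and at most $CN$ scenarios. Suppose that, on each of them, a $(g,b)$-method returns with probability at least $2/3$ a valid bound that is also strictly below $f^{\inf}(I)$ if the lift is low. Then*

$$
b\ge\frac cg\,2^{cN/g}.
$$

*Proof.* Take $U$ and $\gamma$ from Section 3.1, and let $k=\lceil8g/\gamma^2\rceil\le9g/\gamma^2$. Given sets $A_1,\dots,A_k\subseteq[U]$, put $A^{ij}:=A_j$ and run the method on $I(A)$. This lift has $mk\le(9m/\gamma^2)N$ scenarios. Each question depends on at most $g$ of the sets.

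Accept if the returned number is at least $f^{\inf}(I)$. By Lemma 3.2, this protocol satisfies the hypotheses of Theorem 3.5. After enlarging $N_0$, we have $\log U\ge\theta N/2$. Hence

$$
\log(bk)\ge\frac{\theta\gamma^2}{18C_1\log(1/\gamma)}\cdot\frac Ng,
$$

and the result follows from $k\le9g/\gamma^2$. □

To state the consequence for a class $\mathcal C$ of programs of the form (1), define its Lagrangian gap curve by

$$
\Gamma(\alpha):=\sup\{f^{\inf}(I'):I'\in\mathcal C,\ f^{\rm opt}(I')<\alpha\}.
$$

A method *guarantees $\beta$ at $\alpha$* if, on each program in $\mathcal C$, it returns with probability at least $2/3$ a valid bound that is also at most $\beta$ whenever $f^{\rm opt}<\alpha$.

**Corollary 3.7.** *Let $\mathcal C$ be closed under lifts.*

*(a) If $\beta>\Gamma(\alpha)$, a deterministic method with $g=1$ and $b$ polynomial in $m,n$ guarantees $\beta$ at $\alpha$.*

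*(b) If $\beta<\Gamma(\alpha)$, no method with $g=o(n/\log n)$ and $b$ polynomial in $m,n$ guarantees $\beta$ at $\alpha$.*

*Proof.* Part (a) follows from Proposition 2.1(a). For (b), choose $I\in\mathcal C$ with $f^{\rm opt}(I)<\alpha$ and $f^{\inf}(I)>\beta$. If $I$ has no gap, it has no valid bound that is at most $\beta$.

Otherwise, choose $\varepsilon$ smaller than both its gap and $\alpha-f^{\rm opt}(I)$. The method would then satisfy the hypothesis of Theorem 3.6. The lifts there have $\Theta(N)$ nonanticipative variables per scenario and $O(N)$ scenarios. For $g=o(N/\log N)$, the lower bound on $b$ is superpolynomial in $N$. □

Examples of closed classes are the programs with a given number of stages whose value functions are all nondecreasing, or all subadditive. Both properties survive copying variables, averaging and taking maxima. One may also take the closure of any collection of application models.

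By Proposition 2.1(b), part (b) of the corollary cannot hold in general for two-stage classes once groups of size $O(n)$ are allowed.

### 3.4 Certificates with disjoint groups

Scenario groups are often chosen to form a partition. In that case the lower bound stays exponential for groups of linear size, and it applies to checking a bound as well as finding one.

A *$(g,b)$-certificate* consists of a partition of the scenarios into groups of size at most $g$, together with a string of $b$ bits. Both may depend on the entire program. A certificate system specifies how each group accepts or rejects a certificate using its own data. The system is *sound* if acceptance by all groups implies that the optimal value is below $f^{\inf}(I)$. For example, the string may describe nonlinear prices or an entire branch-and-bound tree.

The proof below adapts the rectangle-counting argument in [20].

**Theorem 3.8.** *There are constants $c,C>0$ and $N_0$, depending only on $I$ and $\varepsilon$, with the following property. Let $N$ be a positive multiple of $N_0$ and let $g\le cN$. Consider the lifts with $N$ copies of each variable and at most $CN$ scenarios. If a sound system gives every low lift a $(g,b)$-certificate accepted by all groups, then $b\ge2^{cN}$.*

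*Proof.* Take $k=\lceil6\ln(2mU)/\gamma\rceil=O(N)$. Put each $u$ into each $A^{ij}$ independently with probability $p:=\gamma/2$. By Chernoff's inequality, for fixed $i$ and $u$, more than $\gamma k$ of these sets contain $u$ with probability at most $\exp(-\gamma k/6)$. Lemma 3.2 and a union bound show that $I(A)$ is low with probability at least $1/2$.

Fix a certificate. For every $u$, there is a group $G(u)$ that rejects whenever all its sets contain $u$. Otherwise, we could choose an accepted input containing $u$ throughout each group. Combining these inputs would give a high lift accepted by all groups, contrary to soundness.

For each $u$, the sets of $G(u)$ all contain $u$ with probability at least $p^g$. These events are independent for different $u$. The certificate is therefore accepted by all groups with probability at most $\exp(-Up^g)$.

There are at most $2^b(mk)^{mk}$ certificates, so

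$$
\tfrac12\le2^b(mk)^{mk}\exp(-Up^g).
$$

If $g\le\theta N/(2\ln(1/p))$, then $Up^g\ge\frac12\exp(\theta N/2)$. Since $mk\log(mk)=O(N\log N)$, the result follows for $c$ small and $N_0$ large. □

### 3.5 Subproblems of constant size

The menus in $I(A)$ may be exponentially long. Large subproblem descriptions are unavoidable in a superpolynomial communication bound, since a short description can simply be sent to the coordinator. For small subproblems, Lemma 3.1 yields a computational barrier instead.

We use the hardness of *label cover* [3, 22], in its regular form [15]. For every $\gamma>0$, there are constants $d,R,R'$ for which the following problem is NP-hard. The input is a bipartite graph with left vertices $[k]$, each of degree $d$, and right vertices $W$. Each edge $(j,w)$ carries a map $p_{jw}:[R]\to[R']$. A labeling of the vertices satisfies that edge if $p_{jw}$ sends the label of $j$ to the label of $w$. One must distinguish instances in which some labeling satisfies every edge from those in which no labeling satisfies more than a fraction $\gamma$.

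**Theorem 3.9.** *Suppose that $I$ has rational data. There is a constant $K$, depending only on $I$ and $\varepsilon$, such that distinguishing high from low lifts of $I$ is NP-hard even when each menu has at most $K$ options and each value function depends on at most $K$ variables.*

*Proof.* Use label cover with $\gamma=\varepsilon/(2L)$. Since $L$ does not depend on $N$, we can then fix a constant $N$ in Lemma 3.1 for which $U\ge R'$.

Build a lift whose variable copies are indexed by $W\times[N]$, and write $Z(w)$ for the block belonging to $w$. Let $\omega_j$ be uniform on the copies belonging to neighbors of $j$.

Leaf $(i,j)$ has one option for each label $\ell\in[R]$. This option draws a neighbor $w$ of $j$ uniformly and applies $\rho^{iu}$ within block $w$, where $u=p_{jw}(\ell)$. Its marginals equal $\omega_j$, as required. Each leaf has at most $R$ options and depends on at most $dNn$ variables. The construction takes polynomial time.

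If a labeling satisfies every edge, set $Z(w)=Z^u$, where $u$ is the label of $w$. Let each leaf $(i,j)$ choose the label of $j$. By Lemmas 3.1(a) and 2.2, the lift is high.

Now suppose that no labeling satisfies more than a fraction $\gamma$ of the edges. Fix $Z$ and labels $\ell(i,j)$ chosen by the leaves. For each $i$, the fraction of edges with

$$
p_{jw}(\ell(i,j))\in\Lambda(Z(w))
$$

is at most $L\gamma$. Otherwise, labeling each $w$ by a random element of $\Lambda(Z(w))\cap[R']$, or arbitrarily if that set is empty, would satisfy more than a fraction $\gamma$ in expectation.

These edges each contribute at most $1$. Every other edge contributes at most $\varphi^i(Z(w);\rho^{i0})+\varepsilon/2$. Averaging over edges and scenarios and applying Lemma 3.1(b) to each block bounds the objective by

$$
f^{\rm opt}(I)+\varepsilon/2+L\gamma=f^{\rm opt}(I)+\varepsilon .
$$

Thus the lift is low. □

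Unless P = NP, no deterministic polynomial-time bounding procedure improves on $f^{\inf}$ for all these low lifts while remaining valid on the high ones. This includes procedures that read the whole program, such as polynomial-time solvable semidefinite relaxations.

## 4 Conclusions

For stochastic programs with binary nonanticipative variables and finite recourse values, every Lagrangian duality gap persists, up to an arbitrarily small loss, as an obstacle to decomposition on a family built from the same subproblems. On classes closed under lifts, the bound computed by methods such as [10] is therefore the best worst-case bound available with polynomial communication and groups of $o(n/\log n)$ scenarios. A better guarantee within those limits must use structure that lifts destroy, for example a restriction on discrete recourse choices or a random model of the data [12].

Three questions remain open. For overlapping groups, we obtain the exponent $N/g$, whereas for disjoint groups we obtain $N$. For two stages, a logarithmic factor separates the overlapping group sizes that we rule out from those that suffice. For more than two stages, our lower bounds hold unchanged, but the group size needed to beat the Lagrangian bound may be much larger.
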